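# Logarithmically Many Message Rounds Make Compositional Gain Certificates Nearly Lossless for Distributed Neural Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed neural controllers with a prescribed $\ell_2$ gain are usually assembled from local operators whose gain bounds are combined into a network certificate. We determine how many controllers this approach excludes, in terms of the factor by which the prescribed gain must be relaxed to reach them all. The benchmark is the class of all strictly causal, possibly nonlinear and time-varying operators that obey an unbiased gain bound and propagate information by one hop per sample. Local operators may exchange $\sigma$ rounds of messages, of unrestricted size, per sample. On every connected graph with $N$ nodes, a simple free parametrization contains the whole class at any factor above $N^{\min\{1/2,\,48/\sigma\}}$. Its gain bound survives plug-and-play operations without recertification. Conversely, on large square grids and for $\sigma\le N^{1/8}$, the compositional gain certificate loses at least $N^{1/(400\sigma)}$, whatever strictly causal local operators and couplings are chosen. Thus, for fixed $\varepsilon\in(0,1]$, $\Theta(\varepsilon^{-1}\log N)$ rounds per sample are sufficient for a loss of $1+\varepsilon$, and necessary in the worst case. Even for linear controllers, bounded loss requires $\Omega(\log N)$ rounds on some graphs of maximum degree three. The results concern the ordinary, non-incremental gain.

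## 1 Introduction

Performance boosting adds a learned feedback layer to a pre-stabilized plant. In the Internal Model Control (IMC) formulation [1], the learned object is an operator $\mathbf R$ that maps reconstructed disturbances to control inputs. Stability under model mismatch follows if the $\ell_2$ gain of $\mathbf R$ lies below a threshold set by the uncertainty. Free parametrizations such as [2] enforce a gain bound for all parameter values, so that training is unconstrained.

In a network, $\mathbf R$ must also be distributed. Saccani, Massai and Ferrari-Trecate [3], extending [4], realize it as an interconnection of gain-bounded local operators. They certify the interconnection by compositional dissipativity [5], [6] and show how to restore the certificate after plug-and-play (PnP) operations. Their design problem ranges over *all* distributed operators with the prescribed gain, whereas training reaches only certified interconnections. The distance between these two sets decides what the method can achieve, however large the neural networks are.

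Existing converse results do not measure this distance. For linear subsystems, and under a condition on the interconnection, Meissen et al. [6] prove that local supply rates exist exactly when a separable quadratic storage function exists. Jokić and Nakić [7] derive link-wise supply rates from an additive Lyapunov function on acyclic linear networks. Peng and Liu [8] study the conservatism caused by limiting the information in a certificate. All three analyze a given system, while a control designer may choose any realization. Delay-constrained $\mathcal H_2$ and $\mathcal H_\infty$ synthesis [9], [10] treats linear controllers without asking for compositional certificates. Universality results for norm-constrained networks, such as [11], are centralized.

This paper shows that the loss is governed by the number $\sigma$ of neighbor-to-neighbor message rounds per sampling period.

*Contributions.* (i) We give a free parametrization that contains every strictly causal, one-hop-per-sample operator of unit gain, at any certified gain above $N^{\min\{1/2,\,48/\sigma\}}$. Its neural members approximate continuous operators on finite horizons and bounded inputs. (ii) We prove that the exponent $1/\sigma$ is of the right order on large square grids, for $\sigma\le N^{1/8}$. This lower bound applies to the full network gain certificate of [3], with arbitrary strictly causal local operators designed with complete knowledge of the network. (iii) We prove a lower bound $\frac14N^{1/(22\sigma)}$ for linear controllers on graphs of maximum degree three. For nonlinear controllers and one round per sample, the worst-case loss is $\Theta(\sqrt N)$.

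Several ingredients are borrowed. Separating information from an energy account is the idea of energy tanks [12]. Our construction on trees adapts the available storage of Willems [5], in the spirit of [7]. The random trees are the Ramsey partitions of Mendel and Naor [13], based on the clustering scheme of [14]. The lower bounds combine a covering argument in the style of Angluin [15], the IMS localization technique [16], and a count familiar from porous sets [17].

Section 2 states the problem. Section 3 presents the parametrization and Section 4 the lower bounds. Section 5 concludes, and the appendices contain the main proofs.

### Notation

Bold symbols denote sequences and operators. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm and $\|\cdot\|_2$ for the spectral norm. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N\ge2$ nodes and distance $d$. We set $B(i,\rho)=\{j:d(i,j)\le\rho\}$, $\mathcal N_i=B(i,1)$ and $\mathcal N_A=\bigcup_{i\in A}\mathcal N_i$. Samples are indexed by $s,t$ and message rounds by $k$.

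## 2 Certified networks and problem formulation

### 2.1 Distributed operators

At sample $t\ge0$, node $i$ receives $e_t^{[i]}$ and produces $u_t^{[i]}$. Both have arbitrary finite dimensions.

**Definition 1.** An operator $\mathbf u=\mathbf R(\mathbf e)$ belongs to $\mathcal R_\gamma(\mathcal G)$ if

1. $u_t^{[i]}$ depends only on the inputs $e_s^{[j]}$ with $d(i,j)<t-s$;
2. $\|\mathbf R(\mathbf e)\|\le\gamma\|\mathbf e\|$ for all $\mathbf e\in\ell_2$.

The first condition is the delay pattern of strictly causal local systems that exchange signals once per sample. No linearity, continuity or time invariance is assumed. We omit the additive bias allowed in [3], which accounts there for a nonzero initial controller state.

### 2.2 Compositional certificates

Consider strictly causal local operators, with fixed initial states and graph-compatible couplings:

$$
\xi_{k+1}^{[i]}=f_k^{[i]}(\xi_k^{[i]},v_k^{[i]}),\qquad z_k^{[i]}=h_k^{[i]}(\xi_k^{[i]}),\tag{1}
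$$

$$
\begin{bmatrix}v_k^{[i]}\\ y_k^{[i]}\end{bmatrix}
=\sum_{j\in\mathcal N_i}M_k^{[ij]}\begin{bmatrix}z_k^{[j]}\\ \gamma\,\bar e_k^{[j]}\end{bmatrix}.\tag{2}
$$

The input is $\bar{\mathbf e}$ and the output is $\mathbf y$. The dimensions of the internal signals may vary with $k$.

**Definition 2.** The network (1)–(2) is *certified at level* $\gamma$ if $\|M_k\|_2\le1$ for all $k$, and there are functions $V_k^{[i]}\ge0$ with $V_0^{[i]}(\xi_0^{[i]})=0$ and

$$
V_{k+1}^{[i]}\big(f_k^{[i]}(\xi,v)\big)-V_k^{[i]}(\xi)\le|v|^2-|h_k^{[i]}(\xi)|^2\qquad\text{for all }\xi,v.\tag{3}
$$

This includes the network gain certificate of [3, Proposition 2] for strictly causal local operators with gains $\gamma^{[i]}$ and multipliers $\alpha^{[i]}>0$. To see this, multiply their $v^{[i]}$, $z^{[i]}$ and $V^{[i]}$ by $\sqrt{\alpha^{[i]}}\gamma^{[i]}$, $\sqrt{\alpha^{[i]}}$ and $\alpha^{[i]}$. Strict causality rules out algebraic loops, which could carry information arbitrarily far in one round.

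Taking $v=0$ in (3) gives $|z_k^{[i]}|^2\le V_k^{[i]}$, where storage functions are evaluated along the trajectory. Together with $\|M_k\|_2\le1$, this gives, for every $A\subseteq\mathcal V$,

$$
\sum_{i\in A}\big(V_{k+1}^{[i]}+|y_k^{[i]}|^2\big)\le\sum_{j\in\mathcal N_A}\big(V_k^{[j]}+\gamma^2|\bar e_k^{[j]}|^2\big).\tag{4}
$$

The choice $A=\mathcal V$ yields $\|\mathbf y\|\le\gamma\|\bar{\mathbf e}\|$.

### 2.3 The certification loss

A network *implements $\mathbf R$ in $\sigma$ rounds* if, for every $\mathbf e$, the input

$$
\bar e_{\sigma t}=e_t,\qquad \bar e_k=0\ \text{ when }\sigma\nmid k,
$$

produces $y_{\sigma t}=(\mathbf R(\mathbf e))_t$ for all $t$. The sampled operator inherits the certified gain bound.

**Definition 3.** The *certification loss* $\kappa_\sigma(\mathcal G)$ is the infimum of the levels $\gamma$ such that every $\mathbf R\in\mathcal R_1(\mathcal G)$ is implemented in $\sigma$ rounds by a network certified at level $\gamma$.

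Clearly $\kappa_\sigma(\mathcal G)\ge1$. The problem is to determine its dependence on $N$ and $\sigma$.

## 3 A nearly complete free parametrization

### 3.1 Exchange networks

Let $\operatorname{clip}(a,\rho)$ be the projection of $a$ onto the ball of radius $\rho$ about the origin. An *exchange network at level* $\gamma$ has zero initial state and dynamics

$$
\begin{aligned}
v_k^{[i]}&=\operatorname{col}\big(\gamma\bar e_k^{[i]},\,(m_k^{j\to i})_{j\in\mathcal N_i}\big),\\
\xi_{k+1}^{[i]}&=\operatorname{clip}\big(\varphi_k^{[i]}(v_k^{[i]}),\,|v_k^{[i]}|\big),\\
z_k^{[i]}=\xi_k^{[i]}&=\operatorname{col}\big(y_k^{[i]},\,(m_k^{i\to j})_{j\in\mathcal N_i}\big).
\end{aligned}\tag{5}
$$

The message $m^{i\to i}$ is the memory of node $i$. The free parameters are the maps $\varphi_k^{[i]}$, which are arbitrary.

**Proposition 1.** Every exchange network at level $\gamma$ is certified at level $\gamma$. Its gain bound persists under any sequence of PnP operations in which new nodes start at zero, each message is delivered at most once, and unused input slots receive zero.

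*Proof.* Inequality (3) holds with $V=|\xi|^2$, and $M_k$ is a permutation matrix. PnP operations replace it by a partial permutation, which still has norm at most one. Adding a node at zero state or removing a node does not increase the total storage. ∎

### 3.2 Expressiveness

**Theorem 1.** Let $\sigma\ge1$ be an integer, $\gamma_0>0$ and $\mathbf R\in\mathcal R_{\gamma_0}(\mathcal G)$. For every

$$
\gamma>\gamma_0\,N^{\min\{1/2,\;48/\sigma\}},\tag{6}
$$

an exchange network at level $\gamma$ implements $\mathbf R$ in $\sigma$ rounds. Its maps are time-varying, and its message dimensions are finite but may grow with time.

Appendix A contains the proof. The difficulty is that a node must forward energy before it knows where that energy will be needed. On a tree, dynamic programming solves this routing problem exactly. For a general graph, we draw a random tree that can serve each given node with probability $N^{-O(1/\sigma)}$. We then average the energy flows over the trees.

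The IMC closed loop depends on the controller only through its input–output map. Hence the exchange network attains the same cost as $\mathbf R$ for every performance objective. Finite neural networks suffice on bounded tasks.

**Corollary 1.** Under (6), suppose that every $u_t^{[i]}$ is a continuous function of the inputs. Fix a horizon $T$, a bound $\bar a>0$ and a tolerance $\delta>0$. There is an exchange network at level $\gamma$, whose maps $\varphi_k^{[i]}$ are one-hidden-layer ReLU networks, such that

$$
|y_{\sigma t}-(\mathbf R(\mathbf e))_t|\le\delta\qquad(t\le T)
$$

whenever all inputs satisfy $|e_s^{[j]}|\le\bar a$.

See Appendix B for the proof. The gain bound of this network holds for all inputs and all times, and it is retained if the weights are changed.

## 4 Lower bounds on communication

*Illustrative example.* Take two complete binary trees with roots $o,o'$ and $n=2^h$ leaves each. Join corresponding leaves by paths of six edges. The graph is planar, has maximum degree three, and has $N<9n$ nodes. The path midpoints $i_1,\dots,i_n$ lie at distance $L=h+3$ from both roots. For scalar inputs $a$ at $o$ and $b$ at $o'$, set

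$$
u_t^{[i_q]}=a_{t-L-1}\max\{0,\,1-|b_{t-L-1}-q|\}.
$$

This operator belongs to $\mathcal R_1(\mathcal G)$.

Suppose it has a one-round implementation certified at level $\gamma$, and apply the impulse $(a_0,b_0)=(a,q)$. Three applications of (4) show that $B(i_q,3)$ holds storage at least $a^2$ at round $L-1$. At that round, the nodes strictly on the side of $o$ have not seen $q$, and together they store at most $\gamma^2a^2$. The other nodes have not seen $a$, and store at most $\gamma^2q^2$. The balls are disjoint, so

$$
na^2\le\gamma^2a^2+\gamma^2\sum_{q=1}^n q^2 .
$$

Letting $a\to\infty$ and using Theorem 1 gives $\sqrt N/3\le\kappa_1(\mathcal G)\le\sqrt N$.

A few extra rounds remove this particular obstruction, since $o$ can then wait for $q$. The next theorem shows that no fixed number of rounds removes all obstructions.

**Theorem 2.**

(a) There is an absolute constant $N_0$ with the following property. Let $\mathcal G$ be the square grid with $N=n^2\ge N_0$ nodes, and let $1\le\sigma\le N^{1/8}$. There is a continuous, time-invariant $\mathbf R\in\mathcal R_1(\mathcal G)$ with finite memory whose certified $\sigma$-round implementations all have level

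$$
\gamma\ge N^{1/(400\sigma)}.
$$

(b) For all $N\ge2$ and $\sigma\ge1$, there are a graph with $N$ nodes and maximum degree at most three, and a linear time-invariant $\mathbf R\in\mathcal R_1(\mathcal G)$ with finite impulse response, whose certified $\sigma$-round implementations all have level

$$
\gamma\ge\tfrac14N^{1/(22\sigma)}.
$$

The proof, in Appendix C, assigns a different experiment to each node. The experiments agree wherever neighbors could compare them in time, although they cannot all occur at once. The certificate nevertheless bounds their combined output energy, up to a controlled error. That energy exceeds what any single experiment can produce.

**Corollary 2 (Logarithmic law).** On square grids with $N\ge N_0$ and $1\le\sigma\le N^{1/8}$,

$$
\frac{\ln N}{400\,\sigma}\le\ln\kappa_\sigma(\mathcal G)\le\frac{48\ln N}{\sigma}.
$$

For $\varepsilon\in(0,1]$, the condition $\sigma\ge70\varepsilon^{-1}\ln N$ gives $\kappa_\sigma(\mathcal G)\le1+\varepsilon$ on every connected graph. On square grids with $N\ge N_0$, this loss requires $\sigma\ge\min\{N^{1/8},\,(400\varepsilon)^{-1}\ln N\}$.

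*Proof.* Combine Theorems 1 and 2(a) with $\varepsilon\ln2\le\ln(1+\varepsilon)\le\varepsilon$. ∎

## 5 Conclusions

With one message round per sample, compositional gain certificates can lose a factor of order $\sqrt N$, even with the best strictly causal realization. With $O(\varepsilon^{-1}\log N)$ rounds, unit-gain local maps that simply swap messages reach every operator of Definition 1 within a factor $1+\varepsilon$ in gain. On grids, for fixed $\varepsilon$, this order cannot be improved by any choice of local operators or certified couplings.

These are results on expressiveness. The construction uses offline knowledge of the graph and of the target operator, and we do not bound message precision, network width or training effort. After a PnP operation, the gain bound persists but the implemented operator may change. The local maps need not have bounded incremental gain, so Theorem 1 makes no claim about the models of [2]. The constants are not optimized, and the grid bound is asymptotic.

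## Appendix A. Proof of Theorem 1

By rescaling the input, assume $\gamma_0=1$. Define the desired output by $y_{\sigma t}=u_t$ and $y_k=0$ otherwise. Since $\mathbf R(0)=0$, we have $u_0=0$.

An input $\bar e_l^{[w]}$ is *visible* at $(i,k)$ if $l+d(i,w)\le k$. By Definition 1, $y_{k+1}^{[i]}$ depends only on inputs visible at $(i,k)$.

### A.1 Reduction to scalar budgets

A *budget flow at level* $\gamma_1$ is a family of functions $\beta_k^{i\to j}\ge0$, $j\in\mathcal N_i$, of the inputs visible at $(i,k)$, such that $\beta_{-1}^{i\to j}=0$ and

$$
|y_{k+1}^{[i]}|^2+\sum_{j\in\mathcal N_i}\beta_k^{i\to j}\le\gamma_1^2|\bar e_k^{[i]}|^2+\sum_{j\in\mathcal N_i}\beta_{k-1}^{j\to i}.\tag{7}
$$

**Lemma 1.** A budget flow at level $\gamma_1$ yields an exchange network implementing $\mathbf R$ at every level $\gamma>\gamma_1$.

*Proof.* Let $\nu^2=\gamma^2-\gamma_1^2$. Let $m_{k+1}^{i\to j}$ consist of $\sqrt{\beta_k^{i\to j}}$ and the vectors $\nu N^{-(k-l+1)/2}\bar e_l^{[w]}$, for all inputs visible at $(i,k)$.

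Each such input with $l<k$ was visible at $(j,k-1)$ for some $j\in\mathcal N_i$. Node $i$ therefore receives a copy of it with squared norm $\nu^2N^{-(k-l)}|\bar e_l^{[w]}|^2$. This covers the at most $N$ copies that it sends. The copies of the current input cost at most $\nu^2|\bar e_k^{[i]}|^2$.

Define $\varphi_k^{[i]}$ to decode each visible input from one fixed copy and return $y_{k+1}^{[i]}$ and these messages. By (7), its value has norm at most $|v_k^{[i]}|$ on the intended trajectories. By induction on $k$, clipping is inactive and the network follows them. ∎

A budget flow at level $\sqrt N$ always exists. Each input sends the amount $|e_s^{[j]}|^2$ to every node along a shortest path. Each node retains the amounts addressed to it and deducts its own output energy. Its balance is the energy of its visible inputs minus the energy of its outputs so far. This is nonnegative, as one sees by setting all other inputs to zero and using the gain bound.

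This proves the theorem for $\sigma\le96$.

### A.2 Exact budgets on a tree

Let $\mathcal T$ be a finite tree with root $o$ and distance $d_{\mathcal T}$. An *event* is a pair $(p,k)$, where $p$ is a vertex and the integer $k$ has the parity of the depth of $p$. Write $(w,l)\preceq(p,k)$ if $l+d_{\mathcal T}(w,p)\le k$. An event $x$ at a nonnegative time may carry an input $e_x$ and an output $u_x$. Absent signals are zero.

**Lemma 2.** Suppose that $u_x$ depends only on inputs at events $\preceq x$, and that $\sum|u_x|^2\le\sum|e_x|^2$ for finitely supported inputs. Then one can assign an amount to each transfer from $(p,k)$ to $(p',k+1)$, with $p'$ adjacent to $p$, and from $(o,k)$ to $(o,k+2)$, such that:

1. each amount sent by $x$ is a nonnegative function of the inputs at events $\preceq x$;
2. amounts sent at negative times vanish;
3. at each event $x$, the total sent minus the total received is $|e_x|^2-|u_x|^2$.

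*Proof.* For a set $\Omega$ of events bounded above in time, put

$$
J(\Omega)=\sum_{x\in\Omega}\big(|e_x|^2-|u_x|^2\big).
$$

If $\Omega$ is downward closed, then $J(\Omega)\ge0$, because the inputs outside it can be set to zero.

Let $\mathcal T_p$ consist of $p$ and its descendants. Define the event sets

$$
\begin{aligned}
\Omega(p,k)&=\{(w,l):w\in\mathcal T_p,\ l\le k+d_{\mathcal T}(w,p)\},\\
H(p,k)&=\{(w,l):w\in\mathcal T_p,\ l>k-d_{\mathcal T}(w,p)\}.
\end{aligned}
$$

Thus $H(p,k)$ consists of the events in $\mathcal T_p$ that are hidden from $(p,k)$. Taking infima over the inputs at these events, set

$$
W(p,k)=\inf_{H(p,k)}J(\Omega(p,k)),\qquad W'(p,k)=\inf_{H(p,k)}J(\Omega(p,k+2)).
$$

*Finiteness and dependence.* Let $O(p,k)$ be the set of events outside $\mathcal T_p$ that are $\preceq(p,k)$. Every path entering $\mathcal T_p$ passes through $p$. With the triangle inequality, this shows that $\Omega(p,k)\cup O(p,k)$ is downward closed. Hence

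$$
J(\Omega(p,k))\ge-\sum_{x\in O(p,k)}|e_x|^2 .
$$

Both infima are therefore finite, and both vanish at the zero input.

Downward closure also shows that $W(p,k)$ depends only on inputs $\preceq(p,k)$. If $p$ has parent $p^-$, then $W'(p,k)$ depends only on inputs that are $\preceq(p,k)$ or lie in $O(p,k+2)$. All of these are $\preceq(p^-,k+1)$.

*The transfers.* Define

$$
\begin{aligned}
(p,k)\to(p^-,k+1)&:\quad W(p,k)-W'(p,k-2),\\
(p^-,k+1)\to(p,k+2)&:\quad W(p,k)-W'(p,k),\\
(o,k)\to(o,k+2)&:\quad W(o,k).
\end{aligned}
$$

Each amount depends only on the past of its sender. At negative times it is therefore constant, and so equals its value at the zero input, which is zero.

The first amount is nonnegative because $H(p,k)\subseteq H(p,k-2)$. For the second, the inputs in $\Omega(p,k+2)\setminus\Omega(p,k)$ belong to $H(p,k)$ and do not affect $J(\Omega(p,k))$. Setting them to zero gives $J(\Omega(p,k+2))\le J(\Omega(p,k))$, so $W'(p,k)\le W(p,k)$. The third is nonnegative because $O(o,k)$ is empty.

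*Balance.* Let $c$ range over the children of $p$. The set $\Omega(p,k)$ is the disjoint union of $\{(p,l):l\le k\}$ and the sets $\Omega(c,k+1)$. The part of $H(p,k)$ in $\mathcal T_c$ is $H(c,k-1)$, and its inputs affect only the summand $J(\Omega(c,k+1))$. Hidden inputs at $p$ affect no summand. The infimum thus separates:

$$
W(p,k)=J\big(\{(p,l):l\le k\}\big)+\sum_cW'(c,k-1).\tag{8}
$$

At any event $x=(p,k)$, including those at the root, the total sent minus the total received is

$$
W(p,k)-W(p,k-2)-\sum_c\big(W'(c,k-1)-W'(c,k-3)\big).
$$

By (8), this equals $|e_x|^2-|u_x|^2$. ∎

### A.3 Random trees

The next lemma is a version of the construction in [13]. We prove it to fix the constants.

**Lemma 3.** For each integer $q\ge1$, there is a finitely supported random choice of a rooted tree $\mathcal T$, a *host* map $\mathcal T\to\mathcal V$ and a set of *good* nodes such that:

1. each node of $\mathcal G$ is a leaf of even depth and is its own host;
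2. adjacent vertices of $\mathcal T$ have equal or adjacent hosts;
3. $d_{\mathcal T}(i,j)\le48q\,d(i,j)$ whenever $i$ is good and $j\in\mathcal V$;
4. each node is good with probability at least $N^{-1/q}$.

*Proof.* Choose $L\ge0$ with $2^L\ge\operatorname{diam}\mathcal G$. Independently for $l=0,\dots,L-1$, draw a uniform ordering of $\mathcal V$ and a uniform $a\in\{0,\dots,q-1\}$. Put $\rho_l=(2q+2a+1)2^l$, and let $c_l(j)$ be the first node of $B(j,\rho_l)$. Let $c_L$ be constant. Then $d(j,c_l(j))\le4q2^l$ for all $l\le L$.

Call $i$ good if $c_l$ is constant on $B(i,2^l)$ for every $l$. At level $l<L$, this holds whenever the first node of $B(i,\rho_l+2^l)$ lies in $B(i,\rho_l-2^l)$. By the arithmetic–geometric mean inequality, that event has probability

$$
\frac1q\sum_{a=0}^{q-1}\frac{|B(i,(2q+2a)2^l)|}{|B(i,(2q+2a+2)2^l)|}\ \ge\ \left(\frac{|B(i,q2^{l+1})|}{|B(i,q2^{l+2})|}\right)^{1/q}.
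$$

The product over $l$ telescopes, which proves item 4.

The level-$l$ vertices of $\mathcal T$ are the distinct tuples $(c_l(j),\dots,c_L(j))$, hosted at $c_l(j)$. The nodes of $\mathcal G$ form level $-1$. Join each vertex of level $l-1$ to the corresponding vertex of level $l$ by a path of $6q2^l$ edges. Their hosts are within distance $6q2^l$, so the path can be hosted along a shortest path of $\mathcal G$, with repetitions. This gives items 1 and 2.

Let $i$ be good and $j\ne i$, and let $l$ be least with $2^l\ge d(i,j)$. The two leaves share their level-$l$ ancestor. Hence $d_{\mathcal T}(i,j)\le24q2^l\le48q\,d(i,j)$. ∎

### A.4 Averaging

Let $\sigma>96$ and $q=\lfloor\sigma/48\rfloor\ge\sigma/96$. Fix a tree from Lemma 3.

Place $e_s^{[j]}$ at leaf $j$, at the first even round $k_s\ge\sigma s$. For good $i$ and $t\ge1$, place $u_t^{[i]}$ at leaf $i$, at the last even round $k'_t\le\sigma t-1$. Discard the other outputs. If $i$ is good and $d(i,j)<t-s$, then

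$$
k_s+d_{\mathcal T}(i,j)\le\sigma s+1+\sigma(t-s-1)\le\sigma t-2\le k'_t .
$$

Lemma 2 therefore applies.

Carry out each transfer between the corresponding hosts. Use the channels $i\to i$ to hold the amount at the root for two rounds, to hold $|e_s^{[j]}|^2$ from round $\sigma s$ to $k_s$, and to hold $|u_t^{[i]}|^2$ from round $k'_t$ to $\sigma t-1$. The host map does not increase distances, so all amounts depend on visible inputs only.

We obtain (7) with $\gamma_1=1$, except that the output term is multiplied by the indicator that $i$ is good. Take expectations over the tree and multiply by $N^{1/q}$. By item 4 of Lemma 3, the result is a budget flow at level $N^{1/(2q)}\le N^{48/\sigma}$. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Corollary 1

Repeat Appendix A with every input, including those in the infima, restricted to the closed ball of radius $\bar a$. The proof used only that inputs vary independently and may be set to zero. Each infimum is now a minimum of a continuous function over a fixed compact set, so all budgets are continuous.

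In Lemma 1, project each decoded input onto its ball. This makes $\varphi_k^{[i]}$ continuous everywhere without changing the intended trajectories.

By Proposition 1, all internal signals during the first $\sigma T$ rounds lie in a compact set that does not depend on the maps. One-hidden-layer ReLU networks approximate continuous maps uniformly on compact sets [18]. Clipping is continuous, so induction over these finitely many rounds gives uniform convergence of the outputs. Set the maps to zero afterwards. ∎

## Appendix C. Proof of Theorem 2

### C.1 Patching incompatible experiments

Fix a $\sigma$-round implementation of $\mathbf R$, certified at level $\gamma$, and a sample $T$. By (1)–(2), the vector $x_k^{[j]}=\operatorname{col}(z_k^{[j]},\gamma\bar e_k^{[j]})$ depends on $e_s^{[w]}$ only if

$$
\sigma s+d(j,w)\le k.\tag{9}
$$

Let $\mathcal C$ be a finite set. For $j\in\mathcal N_i$, let $\eta(i,j)=\eta(j,i)\in\{\pm1\}^{\mathcal C}$, with $\eta(i,i)=\mathbf 1$. Sign vectors are multiplied componentwise.

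Consider input sequences $\mathbf e^{i,\omega}$, indexed by $i\in\mathcal V$ and $\omega\in\{\pm1\}^{\mathcal C}$. Call them *compatible* if, for every $j\in\mathcal N_i$, the sequences $\mathbf e^{i,\omega}$ and $\mathbf e^{j,\omega\eta(i,j)}$ agree on all entries $e_s^{[w]}$ with $\sigma s+d(j,w)\le\sigma T$.

A tilde on a signal of node $i$ denotes its value under $\mathbf e^{i,\omega}$, and $\mathbb E$ is the uniform average over $\omega$. For $\chi\subseteq\mathcal C$, write $\omega^\chi=\prod_{C\in\chi}\omega_C$ and

$$
\hat x_k^{[j]}(\chi)=\mathbb E\big[\omega^\chi\tilde x_k^{[j]}(\omega)\big],\qquad M_{k,\chi}^{[ij]}=\eta(i,j)^\chi M_k^{[ij]}.
$$

**Lemma 4.** Suppose the inputs are compatible, and that $|M_{k,\chi}\hat x_k(\chi)|^2\le\mu_k|\hat x_k(\chi)|^2$ for all $\chi$ and $k\le\sigma T$, where $\mu_k\ge1$. Then

$$
\mathbb E\sum_i|\tilde u_T^{[i]}|^2\le\gamma^2\Big(\prod_{k=0}^{\sigma T}\mu_k\Big)\,\mathbb E\sum_i\sum_{s\le T}|\tilde e_s^{[i]}|^2 .
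$$

*Proof.* Compatibility, (2) and (9) give

$$
\operatorname{col}\big(\tilde v_k^{[i]}(\omega),\tilde y_k^{[i]}(\omega)\big)=\sum_{j\in\mathcal N_i}M_k^{[ij]}\,\tilde x_k^{[j]}\big(\omega\eta(i,j)\big).
$$

The Fourier coefficient of the left side at $\chi$ is the $i$th block of $M_{k,\chi}\hat x_k(\chi)$. Parseval's identity yields

$$
\mathbb E\big(|\tilde v_k|^2+|\tilde y_k|^2\big)\le\mu_k\,\mathbb E\big(|\tilde z_k|^2+\gamma^2|\tilde{\bar e}_k|^2\big).
$$

For fixed $(i,\omega)$, the signals of node $i$ come from an actual trajectory, so (3) applies to them. Put $U_k=\mathbb E\sum_i\tilde V_k^{[i]}$. Using $\mathbb E|\tilde z_k|^2\le U_k$, we obtain

$$
U_{k+1}+\mathbb E|\tilde y_k|^2\le\mu_k\big(U_k+\gamma^2\,\mathbb E|\tilde{\bar e}_k|^2\big).
$$

Iterate this from $U_0=0$. ∎

**Lemma 5.** Let $\mathcal G$ have maximum degree at most four, and fix $k$, $\chi$ and a vector $x$. Let $g_p:\mathcal V\to\mathbb R$ be functions such that $K_{ij}=\sum_pg_p(i)g_p(j)$ equals one for $i=j$ and is at least $1-\delta$ on edges. Suppose that, whenever $g_px\ne0$, there are signs $\tau_i$ with $\eta(i,j)^\chi=\tau_i\tau_j$ on all edges inside the support of $g_p$. Then

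$$
|M_{k,\chi}x|\le(1+4\delta)|x|.
$$

*Proof.* Let $M'$ have blocks $K_{ij}M_{k,\chi}^{[ij]}$. On each relevant support, $M_{k,\chi}$ agrees with $M_k$ conjugated by a diagonal sign matrix. For any vector $x'$, Cauchy–Schwarz gives

$$
\langle x',M'x\rangle=\sum_p\langle g_px',M_{k,\chi}g_px\rangle\le\sum_p|g_px'|\,|g_px|\le|x'|\,|x|.
$$

Since $K_{ij}\le1$, every block of $M_{k,\chi}-M'$ has norm at most $\delta$. At most four blocks are nonzero in each block row and column. Hence $\|M_{k,\chi}-M'\|_2\le4\delta$. ∎

### C.2 The square grid

**Rings.** Identify the nodes with $\{1,\dots,n\}^2$. Let $L=\lfloor\frac14\log_2n\rfloor$ and consider the scales $r=2,4,\dots,2^L$. Since $\sigma\le n^{1/4}$, we have $\sigma r\le\sqrt n$. A node is *inner* if its distance to the boundary is at least $10\sqrt n$.

A *ring of scale* $r$ is the boundary cycle of an axis-parallel lattice square of side $8\sigma r+1$ contained in the grid. It has $\lambda_r=32\sigma r+4\le34\sigma r$ nodes. Its center has half-integer coordinates and lies at sup-norm distance $4\sigma r+\frac12$ from each of them. Let $\mathcal C$ be the set of all rings of all scales.

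For a ring $C$, draw the closed horizontal ray to the right from its center. For any nodes $i,j$, set $\eta_C(i,j)=-1$ if the segment $[i,j]$ meets the ray, and $\eta_C(i,j)=1$ otherwise. We use two properties.

- (P1) The product of $\eta_C$ over the edges of $C$ is $-1$.
- (P2) On any convex set avoiding the center, $\eta_C(i,j)=\tau_i\tau_j$ for suitable signs $\tau_i$.

For (P2), take $\tau\equiv1$ if the set misses the ray. Otherwise, the set meets the horizontal line through the center only within the ray, and $\tau_i$ records the side of that line on which $i$ lies.

**The operator.** A corner node has a scalar input $a$. For every ring $C$, each node $w\in C$ has a scalar input $b^{C,w}$. Let $T=2n$. An edge $ww'$ of a ring $C$ of scale $r$ has, at time $t$, the *score*

$$
\min\Big\{1,\ \max\big\{0,\ \eta_C(w,w')\,b^{C,w}_{t-2r}\,b^{C,w'}_{t-2r}\big\}\Big\}.
$$

Inputs at negative times are zero. An inner node $i$ *tests* this edge of $C$ if both endpoints lie in $B(i,r)$. Let $F_t^{[i]}$ be the least score tested by $i$, over all scales, and put $F_t^{[i]}=0$ if $i$ is not inner. Define

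$$
u_t^{[i]}=\frac{a_{t-T}\,F_t^{[i]}}{\sqrt Q},\qquad Q=N\Big(1+\frac1{34\sigma}\Big)^{-L}.
$$

This operator is continuous and time-invariant, has finite memory, and obeys the delay pattern of Definition 1.

**Its gain is at most one.** Fix the inputs and $t$, and let $S=\{i:F_t^{[i]}>0\}$. It suffices to prove $|S|\le Q$, so assume $S\neq\emptyset$. Write $S_\rho=\{j:d(j,S)<\rho\}$, so that $S_1=S$.

By (P1), every ring $C$ of scale $r$ has an edge with score zero. No node of $S$ tests that edge. Hence $C$ contains a node at distance at least $r$ from $S$.

Suppose $C$ also contains a node of $S_{r/2}$. On each of the two arcs between these nodes, $d(\cdot,S)$ takes every value $r/2,\dots,r-1$. Thus $C$ has at least $r$ nodes in $S_r\setminus S_{r/2}$. Whether or not $C$ meets $S_{r/2}$, it follows that

$$
|C\cap(S_r\setminus S_{r/2})|\ge\frac1{34\sigma}\,|C\cap S_{r/2}|.
$$

Each node lies on at most $\lambda_r$ rings of scale $r$. Each node of $S_{r/2}$ lies on exactly $\lambda_r$, because $S$ consists of inner nodes. Summing over rings gives

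$$
|S_r|\ge\Big(1+\frac1{34\sigma}\Big)|S_{r/2}|.
$$

Multiplying over the $L$ scales and using $|S_{2^L}|\le N$ proves $|S|\le Q$.

**The experiments.** Define $\mathbf e^{i,\omega}$ by $a_0=a$ and, for each ring $C$ of scale $r$ and each $w\in C$,

$$
b^{C,w}_{T-2r}=\omega_C\,\eta_C(i,w).
$$

All other entries are zero.

To check compatibility, let $j\in\mathcal N_i$ and $d(j,w)\le2\sigma r$. The nodes $i,j,w$ lie in the sup-norm ball of radius $2\sigma r+1$ about $w$, which avoids the center of $C$. By (P2), $\eta_C(i,w)=\eta_C(i,j)\eta_C(j,w)$, as required.

The same argument, applied to $i$ and the endpoints of an edge that it tests, shows that this edge has score one under $\mathbf e^{i,\omega}$. Therefore $\tilde u_T^{[i]}=a/\sqrt Q$ at every inner node.

**The patching error.** Fix $k\le\sigma T$. By (9), $\hat x_k^{[j]}(\chi)$ vanishes unless every $C\in\chi$, with scale $r_C$, satisfies

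$$
k\ge\sigma(T-2r_C)\qquad\text{and}\qquad d(j,C)\le2\sigma r_C.\tag{10}
$$

If no scale satisfies the first condition, only $\chi=\emptyset$ contributes, and we take $\mu_k=1$.

Otherwise, let $r$ be the smallest scale that satisfies it, and put $\rho=2\sigma r$. Let the $g_p$ be all integer translates of

$$
g(j_1,j_2)=\frac2\rho\sin\frac{\pi j_1}\rho\,\sin\frac{\pi j_2}\rho\qquad(0\le j_1,j_2\le\rho),
$$

extended by zero. Then $K_{ii}=1$, and $K_{ij}=\cos(\pi/\rho)$ on edges.

If $g_p\hat x_k(\chi)\ne0$, the square of side $\rho$ supporting $g_p$ contains a node satisfying (10). For each $C\in\chi$ we have $r_C\ge r$, so this square lies within sup-norm distance $4\sigma r_C$ of some node of $C$. It therefore avoids the center of $C$.

By (P2), Lemma 5 applies with $\delta=\pi^2/(2\rho^2)$, and we may take $\mu_k=\exp\big(10/(\sigma r)^2\big)$. Each scale $r$ is used in at most $2\sigma r+1\le3\sigma r$ rounds. Hence

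$$
\sum_k\ln\mu_k\le\sum_r\frac{30}{\sigma r}\le\frac{30}\sigma .
$$

**Conclusion.** Let $N_{\rm in}$ be the number of inner nodes. Apply Lemma 4, divide by $a^2$, and let $a\to\infty$. The energy of the inputs $b$ does not depend on $a$, so

$$
\gamma^2\ge\frac{N_{\rm in}}N\Big(1+\frac1{34\sigma}\Big)^L\exp(-30/\sigma).
$$

Here $N_{\rm in}/N=1-O(n^{-1/2})$, which is at least $\exp(-1/\sigma)$ for large $n$, uniformly in $\sigma\le n^{1/4}$. Also $\ln(1+\frac1{34\sigma})\ge\frac1{35\sigma}$ and $L\ge\frac{\ln N}{8\ln2}-1$. Thus

$$
\ln\gamma\ge\frac1{2\sigma}\Big(\frac L{35}-31\Big)\ge\frac1\sigma\Big(\frac{\ln N}{389}-16\Big).
$$

This is at least $\ln N/(400\sigma)$ once $N$ exceeds an absolute constant. Part (a) follows.

### C.3 Linear controllers

If $N^{1/(11\sigma)}<4$, the claimed bound is below one, and a unit delay on a path suffices. Otherwise, let $\Delta=2^h\ge4$ be the largest power of two not exceeding $N^{1/(11\sigma)}$. We use two published results.

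- For $\Delta\ge4$ and $g\ge3$, there is a $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices [19].
- Every $\Delta$-regular bipartite graph has a symmetric signing $A$ of its adjacency matrix with $\|A\|_2\le2\sqrt{\Delta-1}$ [20].

Take $g=5\sigma$ and pass to a component of the bipartite double cover. This gives a connected $\Delta$-regular bipartite graph $\mathcal H$, with girth at least $5\sigma$ and at most $2\Delta^{5\sigma}$ vertices. Fix a signing $A$ as above.

**The graph and the operator.** Replace each vertex $p$ of $\mathcal H$ by a complete binary tree with root $p$ and $\Delta$ leaves. Replace each edge by a path of $\rho=45\sigma h$ edges between leaves, using each leaf once. The number of nodes is at most

$$
2\Delta^{5\sigma+1}\rho\le90\sigma\Delta^{5\sigma+2}\le\Delta^{11\sigma}\le N .
$$

Attach a path to one root to obtain exactly $N$ nodes, and regard it as part of that root's tree. The resulting graph $\mathcal G$ has maximum degree three and girth at least $5\sigma\rho$.

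Let $T=\rho+2h+1\le2\rho$. With scalar inputs and outputs at the roots, define

$$
u_t=\frac1{2\sqrt\Delta}\,A\,e_{t-T}.
$$

This operator belongs to $\mathcal R_1(\mathcal G)$.

**The experiments.** Let $\mathcal C$ be a singleton. Put $\eta=A_{pp'}$ on one edge of the path replacing $pp'$, and $\eta=1$ on all remaining edges. By the girth bound, every ball of radius $\sigma T+1$ induces a tree.

In $\mathbf e^{i,\omega}$, each root $w\in B(i,\sigma T+1)$ receives at time zero the product of $\omega$ and the signs along the shortest path from $i$ to $w$. All other entries are zero. These inputs are compatible, because the relevant paths from adjacent nodes differ by the edge joining them. At each root $p$,

$$
\tilde e_0^{[p]}=\omega,\qquad\tilde u_T^{[p]}=\frac{\omega}{2\sqrt\Delta}\sum_{p'}A_{pp'}^2=\frac{\omega\sqrt\Delta}2 .
$$

**The patching error.** Let $g_p$ equal one on the tree of $p$. Along each incident path, let it equal $\cos(\pi l/(2\rho))$ at distance $l$ from the leaf. Set it to zero elsewhere. Then $K_{ii}=1$, and $K_{ij}\ge\cos(\pi/(2\rho))$ on edges.

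The support of $g_p$ induces a tree, and every edge signing of a tree has the form $\tau_i\tau_j$. Lemma 5 therefore allows $\mu_k=\exp(10/\rho^2)$. There are at most $3\sigma\rho$ rounds, so

$$
\prod_k\mu_k\le\exp(30\sigma/\rho)\le2 .
$$

Lemma 4 gives $\Delta/4\le2\gamma^2$. Since $\Delta\ge\frac12N^{1/(11\sigma)}$, we conclude that $\gamma\ge\frac14N^{1/(22\sigma)}$. ∎
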